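# Sharp Symmetry Breaking and Chaos in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models select the features of a sample through spontaneous symmetry breaking, and the selection is usually credited to the noise injected near a critical time. We ask which noise actually makes it. For the exact stochastic sampler of any compactly supported distribution, in any dimension, we prove two inequalities. 1) The noise injected during a set of times of log signal-to-noise ratio (log-SNR) length $\Delta$ explains at most a fraction $1-e^{-\Delta}$ of the variance of any feature. 2) If all but $2\varepsilon$ of the variance of a feature is settled in an SNR window of width $w$, then resampling any earlier noise of total SNR length $\ell$ leaves a correlation of at most $2\varepsilon+2w/\ell$. Thus the noise in a sharp critical window, taken alone, explains a vanishing share of the outcome, and the outcome is chaotic in the earlier noise. The first bound is optimal up to constant factors, and so is the threshold $\ell\asymp w$ in the second. We also show that a late initialization can be asymptotically exact in distribution while its realization decides which sample is generated.

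## 1 Introduction

A stochastic diffusion sampler (Ho et al., 2020; Song et al., 2021) turns a Brownian path into a datum. Raya and Ambrogioni (2023) described this process as a spontaneous symmetry breaking. The particle first fluctuates around a stable fixed point, which later loses its stability, and the particle then commits to one of several branches. They argued that fluctuations close to the critical time choose the branch, since mean reversion erases the earlier ones. This picture motivated their Gaussian late start, which skips the early dynamics.

The picture joins two claims. One concerns *when* a feature becomes predictable from the state, and it has grown into the theory of critical windows. The other concerns *which noise* determines the feature. The two are different, because the state entering a window already carries all the noise that came before it.

In this paper we examine the second claim. We run the sampler twice, share the noise on a set $K$ of times, and use independent noise elsewhere. If the fluctuations in a window select a feature, then sharing that window should reproduce the feature.

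This does happen in the two-point model, provided that the window spans orders of magnitude in SNR. We prove that it never happens for a narrow window, whatever the data (Theorem 1). We then prove that narrow windows force the opposite behavior (Theorem 2). If the transition is sharp, changing any fixed fraction of the earlier noise decorrelates the feature, even when all the other noise is shared. Neither result assumes convexity, separation or a mixture structure. A family of solvable high-dimensional models shows that the scales in both results are the right ones (Theorem 3).

## 2 Preliminaries

**Notation.** The data distribution $\mu$ has compact support in $\mathbb R^D$. None of our bounds depends on $D$ or on the size of the support. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Sets of times are finite unions of intervals.

**Continuous diffusion models.** We use the variance-preserving model, with forward kernel $\mathcal N(\theta y,(1-\theta^2)I)$ and generative dynamics

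$$dX=\beta\left(\nabla\log p(X)+\tfrac12X\right)dt+\sqrt\beta\,d\widehat W .$$

Here $p$ is the exact noised density. We take the SNR $\tau=\theta^2/(1-\theta^2)$ as time and put $Z_\tau=\sqrt{\tau(1+\tau)}\,X$. Then

$$dZ_\tau=m_\tau(Z_\tau)\,d\tau+dW_\tau,\qquad Z_0=0, \tag{1}$$

where $m_\tau(z)$ is the mean of the posterior

$$\mu_{\tau,z}(dy)\propto e^{z\cdot y-\tau|y|^2/2}\mu(dy).$$

The Brownian motions $W$ and $\widehat W$ carry the same information on corresponding intervals (Section A.1). For a sampler started from the exact marginal at $\tau_0>0$, the noise on $[0,\tau_0]$ plays the role of the initial seed.

**Stochastic localization.** The solution of (1) has the law of the process $\tau Y+B_\tau$, where $Y\sim\mu$ and $B$ is an independent Brownian motion (El Alaoui and Montanari, 2022; Montanari, 2023). The generated sample $Y=\lim_{\tau\to\infty}Z_\tau/\tau$ is a function of $W$. Its conditional law given the noise up to time $\tau$ is $\mu_{\tau,Z_\tau}$.

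## 3 Theoretical analysis

A *feature* is a scalar or vector $F=f(Y)$ with $\mathbb EF=0$ and $\mathbb E|F|^2=1$. Let $\mathcal F_K$ be the σ-field generated by the increments of $W$ within $K$. The *share* of $K$ is

$$R(K)=\mathbb E\big|\mathbb E[F\mid\mathcal F_K]\big|^2=\mathbb E[F\cdot F'].$$

A prime on a random variable refers to a second run, with the same noise on $K$ and independent noise elsewhere. The two expressions agree because the runs are independent given $\mathcal F_K$.

The *commitment curve* $A(\tau)=R([0,\tau])$ increases from $0$ to $1$. It is the quantity measured by cloning trajectories at time $\tau$. We call $[\tau_-,\tau_+]$ an *$\varepsilon$-critical window* if

$$A(\tau_-)\le\varepsilon,\qquad A(\tau_+)\ge1-\varepsilon.$$

A sequence of distributions and features has a *sharp transition* at $\tau_*$ if, for every $\gamma\in(0,1)$,

$$A((1-\gamma)\tau_*)\to0,\qquad A((1+\gamma)\tau_*)\to1.$$

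The location $\tau_*$ may vary along the sequence.

### 3.1 Selection in one-dimensional diffusion models

Consider first two equally likely points $\pm1$, with $F=Y$. Then $m_\tau(z)=\tanh z$. The critical value $\theta_c^2=\sqrt2-1$ found by Raya and Ambrogioni corresponds to $\tau_c=1/\sqrt2$.

Resample the noise before time $a$ and share the rest. One-dimensional solutions driven by the same noise keep their order, so

$$\mathbb P(Y\ne Y')=\tfrac12\,\mathbb E\,|\tanh Z_a-\tanh Z'_a|\sim\sqrt{a/\pi}\qquad(a\to0).$$

Noise at $\tau\ll\tau_c$ is therefore unimportant in this model, as they predicted. However, it is outweighed by later noise rather than erased. For any data, $\nabla m_\tau$ is a covariance matrix, so on $K$ we have

$$\frac{d}{d\tau}|Z_\tau-Z'_\tau|^2=2(Z_\tau-Z_\tau')\cdot\big(m_\tau(Z_\tau)-m_\tau(Z_\tau')\big)\ge0.$$

All the contraction seen in $X$ comes from the deterministic factor $\sqrt{\tau(1+\tau)}$.

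### 3.2 The share of a window for arbitrary datasets

Let $J(q,\rho)$ be the probability that two standard normal variables with correlation $\rho$ both lie below $\Phi^{-1}(q)$.

**Theorem 1.** *Suppose that $\Delta=\int_K d\tau/\tau$ is finite, and put $\rho=1-e^{-\Delta}$.*

*(a) Every feature satisfies $R(K)\le\rho\,A(\sup K)$. In particular,*

$$R([a,b])\le1-\frac ab.$$

*(b) Let $H$ be a $[0,1]$-valued function of $Y$, or of $Z_b$ for some $b\ge\sup K$. Then*

$$\mathbb E[HH']\le J(\mathbb EH,\rho).$$

*In particular, a balanced binary feature satisfies $R(K)\le\frac2\pi\arcsin\rho$.*

The proof is in Section A.2. The theorem holds wherever $K$ is placed, so it covers windows defined by an instability as well as those defined by commitment. For example, a window that explains 90% of the variance of a balanced class label must span a factor of more than 80 in SNR.

### 3.3 Sharp symmetry breaking implies chaos

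Theorem 1 leaves open that the noise in a critical window, together with most of the remaining noise, reproduces the feature. Our main result rules this out for sharp transitions. Let

$$\ell(\tau)=\big|[0,\tau]\setminus K\big|$$

be the total length of noise resampled before time $\tau$.

**Theorem 2.** *For every data distribution, every feature and every $K$,*

$$R(K)\le\int_K\min\left\{A'(\tau),\ \frac{2A(\tau)}{\ell(\tau)}\right\}d\tau, \tag{2}$$

*where the second entry is $+\infty$ if $\ell(\tau)=0$. If $[\tau_-,\tau_+]$ is an $\varepsilon$-critical window, then*

$$R(K)\le2\varepsilon+\frac{2(\tau_+-\tau_-)}{\ell(\tau_-)}. \tag{3}$$

*If the second run is instead driven by $\rho W+\sqrt{1-\rho^2}\,\widetilde W$, with $\widetilde W$ an independent Brownian motion and $0\le\rho<1$, then $\mathbb E[F\cdot F']$ obeys (3) with $\ell(\tau_-)=(1-\rho)\tau_-$.*

The bound (3) depends only on how much earlier noise is resampled. Its position is irrelevant, and it may lie entirely inside the stable phase.

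**Corollary 1.** *Suppose that a sequence of features has a sharp transition at $\tau_*$, and fix $\gamma>0$. Resampling any subset of $[0,\tau_*]$ of length at least $\gamma\tau_*$ gives $\mathbb E[F\cdot F']\to0$.*

Indeed, apply (3) with $\tau_\pm=(1\pm\gamma_1)\tau_*$ for $\gamma_1<\gamma$. This gives $\limsup R(K)\le4\gamma_1/(\gamma-\gamma_1)$, and we let $\gamma_1\to0$. For a binary label, the conclusion means that the labels of the two runs are asymptotically independent.

Theorem 2 is proved in Section A.3. Its main ingredient is a smoothing inequality: any function of the retained noise, when conditioned on the current state, is smooth in mean square at the spatial scale $\sqrt{\ell(\tau)}$. The retained noise is therefore unable to predict the steep gradients that a sharp transition requires.

## 4 Optimality of the bounds in high-dimensional diffusion models

We now give models in which the share of every set of times can be computed. Each hides a scalar order parameter in a weak bias common to many coordinates.

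**Theorem 3.** *Let $\psi$ be a nonzero polynomial with nonnegative coefficients and $\psi(0)=0$. There is a sequence of finitely supported distributions and scalar features such that, uniformly in $K$,*

$$R(K)\longrightarrow\int_K\frac{\psi'(\tau-\ell(\tau))}{(1+\psi(\tau))^2}\,d\tau. \tag{4}$$

*In particular, $A\to\psi/(1+\psi)$.*

The construction is in Section A.4. It has two consequences.

**The largest share of a window.** Let $R^*$ be the supremum of $R([a,b])$ over all dimensions, distributions and features, and put $x=a/b$. Then

$$\max\left\{\frac{1-x}4,\ 1-8x\right\}\le R^*\le1-x. \tag{5}$$

This determines both $R^*$ and $1-R^*$ up to absolute constants.

For the first lower bound, take $\psi(\tau)=\tau/\sqrt{ab}$, which gives the value $(1-x)/(1+\sqrt x)^2$ in (4). For the second, take Taylor polynomials of $(1-\tau/b)^{-2}-1$. Fatou's lemma, with $v=1-\tau/b$, gives

$$R^*\ge\int_0^{1-x}\frac{2v^4}{(v+x)^3}\,dv\ge\int_0^{1-x}2(v-3x)\,dv\ge1-8x.$$

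**The onset of chaos.** Take $\psi(\tau)=\tau^k$. For fixed $\varepsilon<1/2$, the shortest critical window surrounds $\tau=1$ and has width of order $1/k$. For $K=[c/k,\infty)$, the limit in (4) is

$$\int_{c/k}^\infty\left(1-\frac{c}{k\tau}\right)^{k-1}d\left(\frac{\tau^k}{1+\tau^k}\right)\longrightarrow e^{-c}\qquad(k\to\infty).$$

Resampling much less than a window's width can thus leave a feature intact. By (3), resampling much more always decorrelates it, up to $2\varepsilon$.

## 5 Consequences for late start samplers

A late start replaces the state at time $a$ by a fresh draw. If the draw has the right distribution, so does the output. For a memorized dataset, however, the individual output changes as soon as $a$ is large compared with the inverse squared spacing of the data.

**Corollary 2.** *Let $\mu$ be uniform on $N\ge2$ points with pairwise distances at least $d$. If two runs start from independent copies of $Z_a$ and share all later noise, then*

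$$\mathbb P(Y=Y')\le\frac2N+e^{-ad^2/32}. \tag{6}$$

Consider the centered and normalized dataset $\{\pm\mathbf e_1,\dots,\pm\mathbf e_D\}$ with $D\ge2$, and take $a=\frac14\log D$. The following statements hold together.

1. Up to time $a$, the origin is the only fixed point of the generative drift of $X$, and it is stable.
2. The state at time $a$ is within $D^{-3/8}$ of an isotropic Gaussian in total variation.
3. Runs that share only the noise before $a$ agree with probability at most $D^{-5/8}$.
4. Runs that share all the noise after $a$ agree with probability at most $D^{-1}+D^{-1/64}$.

By the first three criteria, nothing has happened by time $a$. By the fourth, changing the noise before $a$ changes the output with probability tending to one.

The identity of the generated point has a sharp transition at $\tau_*=2\log D$, so Corollary 1 also applies to this dataset. These statements and Corollary 2 are proved in Section A.5.

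## 6 Related work

**Symmetry breaking and critical windows.** Following Raya and Ambrogioni (2023), Biroli et al. (2024) studied speciation and collapse, and Li and Chen (2024) proved bounds on critical windows for mixtures of strongly log-concave distributions. Stančević and Ambrogioni (2026) relate branching to the local amplification of noise. These works locate the time of commitment or analyze local stability. Our results bound the shares of sets of times other than $[0,\tau]$. Theorem 2 converts an estimate of the commitment curve into an estimate of chaos.

**Perturbing the injected noise.** Emmerling et al. (2026) and Lakhani et al. (2026) resample parts of the noise in trained models and measure the change in the output. They find sensitivity profiles that depend on the model. To our knowledge, Theorems 1 and 2 are the first distribution-free bounds for this experiment. Strasman et al. (2026) prove that the sampler forgets its initialization in distribution under suitable conditions. Our question concerns individual outputs under shared noise.

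**Noise sensitivity.** The resampling framework is that of Benjamini et al. (1999) and, in continuous time, Tsirelson (1999). Theorem 2 is in the spirit of the equivalence between superconcentration and chaos (Chatterjee, 2014), although its hypothesis and proof are different. For zero drift and functions of $Z_b$, Theorem 1 reduces to the classical Gaussian maximal correlation bound and to the inequality of Borell (1985). Our proof of part (b) adapts the martingale argument of Eldan (2015), using a function that also appears in Mossel and Neeman (2015).

**Stochastic localization.** Mikulincer and Shenfeld (2021) study the map from Brownian paths to samples and bound its derivative from above under convexity and support assumptions. Klartag and Putterman (2023) use Bochner's identity along the heat flow to prove spectral monotonicity. We use the same identity in an energy estimate whose weight records the amount of resampled noise.

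## 7 Discussion and conclusions

A critical window is the time at which a choice becomes visible in the state. For no dataset does the noise in a narrow window make that choice alone. When the window is sharp, every fixed fraction of the earlier noise is needed to reproduce the choice. Conversely, a feature that survives the resampling of a fixed fraction of the earlier noise must be selected gradually.

Sharpness here means vanishing width in log-SNR. The two-point transition has width of order one in this sense, which is why the usual picture describes it well. Our results also leave the distributional justification of late starts intact.

We have treated the continuous-time stochastic sampler with the exact score, and we do not claim the same inequalities for learned scores or coarse discretizations. The best constants in (3) and (5) remain open.

## Broader impact

This work is theoretical. It suggests care in attributing a generated feature to the noise injected at the step where the feature first appears.

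# Supplementary Material

Section A.1 collects basic identities. Sections A.2–A.4 prove Theorems 1–3, and Section A.5 treats finite datasets. We work with scalar features, since the estimates for vector features follow by summing over coordinates.

## A Mathematical derivations

### A.1 SDE formulation

Along the generative dynamics, $d(\theta^2)=\beta\theta^2dt$, so $\beta\,dt=d\tau/(\tau(1+\tau))$. Tweedie's formula gives $\nabla\log p(X)=(1+\tau)(\theta m_\tau(Z)-X)$. Hence

$$dX=\frac{\big(m_\tau(Z)-\omega_\tau Z\big)d\tau+dW_\tau}{\sqrt{\tau(1+\tau)}},\qquad \omega_\tau=\frac{1+2\tau}{2\tau(1+\tau)}, \tag{7}$$

where $dW_\tau=\sqrt{\tau(1+\tau)\beta}\,d\widehat W$. Since $\omega_\tau$ is the logarithmic derivative of $\sqrt{\tau(1+\tau)}$, this is (1).

Compact support implies that $m_\tau$ and each of its spatial derivatives are bounded. The density $p_\tau$ of $Z_\tau$ has Gaussian tails and satisfies

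$$\nabla\log p_\tau=m_\tau-z/\tau,\qquad-\nabla^2\log p_\tau\preceq I/\tau. \tag{8}$$

Call a smooth function *tame* if it and each of its derivatives have a bound of the form $Ce^{C|z|}$. Tame functions can be integrated by parts against $p_\tau$ without boundary terms.

For an adapted square-integrable integrand $\eta$,

$$\mathbb E\left[\int\eta_\tau\cdot dW_\tau\,\middle|\,\mathcal F_K\right]=\int_K\mathbb E[\eta_\tau\mid\mathcal F_{K\cap[0,\tau]}]\cdot dW_\tau. \tag{9}$$

To check this, test both sides against Itô integrals over $K$ with $\mathcal F_{K\cap[0,\tau]}$-adapted integrands. These exhaust the centered part of $L^2(\mathcal F_K)$.

The function $M_\tau(z)=\int f\,d\mu_{\tau,z}$ is tame, and $M_\tau(Z_\tau)$ is a martingale converging to $F$ in $L^2$. Itô's formula gives $F=\int_0^\infty\nabla M_\tau(Z_\tau)\cdot dW_\tau$. Therefore

$$A'(\tau)=\mathbb E|\nabla M_\tau(Z_\tau)|^2,\qquad R(K)=\int_K\mathbb E\Big|\mathbb E\big[\nabla M_\tau(Z_\tau)\mid\mathcal F_{K\cap[0,\tau]}\big]\Big|^2d\tau. \tag{10}$$

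### A.2 The share of a window

Let $K\subset[a,b]$ with $0<a<b<\infty$. A function of $Y$ may be replaced by its conditional expectation given $\mathcal F_{[0,b]}$, which is a function of $Z_b$. By $L^2$ approximation, it suffices to consider $H=h(Z_b)$, where $h$ is smooth and both $h$ and $\nabla h$ are bounded. For part (b), we may also assume that $h$ takes values in a compact subset of $(0,1)$.

**Revealing the noise backward.** Put $\mathcal G_\tau=\mathcal F_{K\cap[\tau,b]}$ and $U_\tau=\mathbb E[H\mid\mathcal G_\tau]$. Let $h_\tau(z)$ be the value of $h$ at time $b$ along the solution of (1) started from $z$ at time $\tau$. This random function has bounded gradient and is independent of $Z_\tau$. We have $H=h_\tau(Z_\tau)$. Since the noise is additive, the Malliavin derivative of $H$ at time $\tau$ is $\nabla h_\tau(Z_\tau)$.

Apply the Clark–Ocone formula and then (9) to the time-reversed Brownian motion. As $\tau$ decreases, $U_\tau$ is a continuous martingale with quadratic variation density $\mathbf 1_K(\tau)|\eta_\tau|^2$, where

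$$\eta_\tau=\mathbb E[\nabla h_\tau(Z_\tau)\mid\mathcal G_\tau].$$

Let $\widetilde Y\sim\mu$ and $\zeta\sim\mathcal N(0,I)$ be independent of each other and of $W$. Set $\widetilde H=h_\tau(\tau\widetilde Y+\sqrt\tau\zeta)$. Given $\mathcal G_\tau$, it has the same law as $H$. Gaussian integration by parts yields

$$\sqrt\tau\,\eta_\tau=\mathbb E[\zeta\widetilde H\mid\mathcal G_\tau]. \tag{11}$$

**Part (a).** Bessel's inequality and (11) give $\tau|\eta_\tau|^2\le\operatorname{Var}(H\mid\mathcal G_\tau)$. Thus $V(\tau)=\mathbb EH^2-\mathbb EU_\tau^2$ satisfies

$$V'(\tau)=\mathbf 1_K(\tau)\,\mathbb E|\eta_\tau|^2\le\mathbf 1_K(\tau)\,V(\tau)/\tau .$$

Hence $V(a)\ge e^{-\Delta}V(b)$. Since $V(b)=\operatorname{Var}H$, we obtain

$$\operatorname{Var}U_a=V(b)-V(a)\le(1-e^{-\Delta})\operatorname{Var}H.$$

Taking $b=\sup K$ and $H=M_b(Z_b)$ proves (a).

**Part (b).** Among $[0,1]$-valued variables of a given mean, the covariance with a standard normal variable is largest for the indicator of its upper tail. Applying this to every projection of $\zeta$ in (11) gives

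$$\tau|\eta_\tau|^2\le\phi(\Phi^{-1}(U_\tau))^2. \tag{12}$$

With $x=\Phi^{-1}(q)$ and $\lambda=\sqrt{(1-\rho)/(1+\rho)}$, differentiation gives

$$\partial_qJ=2\Phi(\lambda x),\qquad\partial_\rho J=\frac{e^{-x^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.$$

Consequently $\partial_q^2J\ge0$ and $\frac12\phi(x)^2\partial_q^2J=(1-\rho)\partial_\rho J$.

Let $\rho_\tau=1-\exp(-\int_{K\cap[a,\tau]}ds/s)$. Itô's formula in reversed time and (12) give

$$\frac d{d\tau}\mathbb EJ(U_\tau,\rho_\tau)=\mathbf 1_K(\tau)\,\mathbb E\left[\frac{1-\rho_\tau}{\tau}\partial_\rho J-\frac12|\eta_\tau|^2\partial_q^2J\right]\ge0.$$

Therefore

$$\mathbb E[HH']=\mathbb EU_a^2=\mathbb EJ(U_a,0)\le J(\mathbb EH,\rho).$$

The binary case follows from $F=2H-1$ and $J(\frac12,\rho)=\frac14+\frac1{2\pi}\arcsin\rho$. ∎

### A.3 Chaos for arbitrary datasets

In this section, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p_\tau)$, with the Hilbert–Schmidt norm for matrices. The adjoint of the gradient is

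$$\delta w=-\operatorname{div}w-w\cdot\nabla\log p_\tau.$$

For a tame vector field $w$, integration by parts (Bochner's identity) and (8) give

$$\|\delta w\|^2=\int\Big(\sum_{i,j}\partial_iw_j\,\partial_jw_i-w^\top(\nabla^2\log p_\tau)w\Big)p_\tau\le\|\nabla w\|^2+\frac{\|w\|^2}\tau. \tag{13}$$

Let $\mathcal D_\tau$ be the linear span of the variables

$$\mathcal E_\alpha(\tau)=\exp\left(\int_0^\tau\alpha\cdot dW-\frac12\int_0^\tau|\alpha|^2ds\right),$$

where $\alpha$ is a deterministic step function that vanishes outside $K$ and near $0$. This span is dense in $L^2(\mathcal F_{K\cap[0,\tau]})$.

**Lemma (smoothing).** *For $G\in\mathcal D_\tau$, the function $\bar G(z)=\mathbb E[G\mid Z_\tau=z]$ is tame, and*

$$\|\bar G\|^2+\frac{\ell(\tau)}2\|\nabla\bar G\|^2\le\mathbb EG^2. \tag{14}$$

We prove the lemma in Sections A.3.1–A.3.3.

#### A.3.1 Evolution of conditional expectations

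Fix $\alpha_1,\dots,\alpha_n$ as above, and let $h_j(z,\tau)=\mathbb E[\mathcal E_{\alpha_j}(\tau)\mid Z_\tau=z]$. Substitute $dW=dZ-m_s(Z_s)ds$ in the exponential. Given $Z_\tau=z$, the path $Z_s$ is $sz/\tau$ plus a Brownian bridge whose law does not depend on $z$. Differentiating under the bridge expectation shows that $h_j$ is tame, locally uniformly in $\tau$, with jointly continuous spatial derivatives. For small $\tau$ we have $h_j\equiv1$.

By Girsanov's theorem, $h_jp_\tau$ solves the Fokker–Planck equation with drift $m_\tau+\alpha_j$. The regularity just established makes it a classical solution away from the jumps of $\alpha_j$. Subtracting $h_j$ times the equation for $p_\tau$ and using (8), we find

$$\partial_\tau h_j=\mathcal Bh_j+\delta(\alpha_jh_j),\qquad\mathcal B=\frac12\nabla\cdot\nabla-\frac z\tau\cdot\nabla .$$

For fixed $x\in\mathbb R^n$, define

$$h=\sum_jx_jh_j,\qquad v=\nabla h,\qquad w=\sum_jx_j\alpha_jh_j.$$

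Then

$$(\partial_\tau-\mathcal B)h=\delta w,\qquad(\partial_\tau-\mathcal B)v=-v/\tau+\nabla\delta w.$$

For $g=h^2$ or $g=|v|^2$, the equation for $p_\tau$ and an integration by parts using (8) give

$$\frac d{d\tau}\int g\,p_\tau=\int\big[(\partial_\tau-\mathcal B)g\big]\,p_\tau.$$

It follows that

$$\frac d{d\tau}\|h\|^2=-\|v\|^2+2\langle v,w\rangle=\|w\|^2-\|w-v\|^2, \tag{15}$$

$$\frac d{d\tau}\|v\|^2=-\frac2\tau\|v\|^2-\|\nabla v\|^2+2\langle\delta v,\delta w\rangle. \tag{16}$$

By (13), the last term satisfies

$$2\langle\delta v,\delta w\rangle\le\tfrac12\|\delta(v+w)\|^2\le\|\nabla v\|^2+\|\nabla w\|^2+\frac{\|v+w\|^2}{2\tau}. \tag{17}$$

#### A.3.2 A weighted energy inequality

Define

$$r=\sqrt{1-\ell(\tau)/\tau},\qquad c=\frac{1-r}{1+r},\qquad\kappa=2\tau c=\frac{2\ell(\tau)}{(1+r)^2}.$$

The weight $\kappa$ is locally absolutely continuous on $(0,\infty)$, and $\kappa\ge\ell/2$. We claim that, for almost every $\tau$,

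$$\frac d{d\tau}\Big(\|h\|^2+\kappa\|\nabla h\|^2\Big)\le\|w\|^2+\kappa\|\nabla w\|^2. \tag{18}$$

*Outside $K$.* Here $w=0$ and $\tau-\ell(\tau)$ is locally constant. Thus $\tau r'=-r/2$, and

$$\kappa'=2c+\frac{2r}{(1+r)^2}\le2c+\frac12.$$

By (15) and (16), the left side of (18) is at most $(\kappa'-1-4c)\|v\|^2\le0$.

*In the interior of $K$.* Here $\ell$ is locally constant, $r>0$ and $c<1$. We have $2\tau rr'=1-r^2$, so

$$\kappa'=-\frac{2(1-r)^2}{r(1+r)}=-\frac{4c^2}{1-c}.$$

By (15)–(17), the left side of (18) minus its right side is at most

$$-\|w-v\|^2+c\|v+w\|^2+(\kappa'-4c)\|v\|^2=-(1-c)\left\|w-v-\frac{2c}{1-c}\,v\right\|^2\le0.$$

This proves (18).

#### A.3.3 Closing the inequality

Introduce the $n\times n$ matrices

$$\Gamma_{jk}=\langle h_j,h_k\rangle+\kappa\langle\nabla h_j,\nabla h_k\rangle,\qquad\Sigma_{jk}=\mathbb E[\mathcal E_{\alpha_j}\mathcal E_{\alpha_k}],\qquad\Lambda_{jk}=\alpha_j\cdot\alpha_k.$$

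Write $\circ$ for the entrywise product. The right side of (18) is $x^\top(\Lambda\circ\Gamma)x$. Since $x$ is arbitrary,

$$\Theta:=\Lambda\circ\Gamma-\Gamma'\succeq0.$$

Also $\Sigma'=\Lambda\circ\Sigma$, and $\Sigma=\Gamma$ for small $\tau$. Solving entry by entry gives

$$(\Sigma-\Gamma)_{jk}(\tau)=\int_0^\tau\exp\left(\int_s^\tau\alpha_j\cdot\alpha_k\right)\Theta_{jk}(s)\,ds.$$

By the Schur product theorem, the entrywise exponential of a Gram matrix is positive semidefinite, and so is its entrywise product with $\Theta(s)$. Hence $\Gamma\preceq\Sigma$. Evaluating both quadratic forms at the coefficients of $G$ and using $\kappa\ge\ell/2$ proves (14). ∎

#### A.3.4 Proof of Theorem 2

Suppose $\ell(\tau)>0$, and let $G$ be a vector with $D$ components in $\mathcal D_\tau$. By (13), (14) and $\ell(\tau)\le\tau$,

$$\|\delta\bar G\|^2\le\frac{\|\bar G\|^2}{\tau}+\|\nabla\bar G\|^2\le\frac{2}{\ell(\tau)}\,\mathbb E|G|^2.$$

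Since $\|M_\tau\|^2=A(\tau)$, we obtain

$$\mathbb E[\nabla M_\tau(Z_\tau)\cdot G]=\langle M_\tau,\delta\bar G\rangle\le\left(\frac{2A(\tau)}{\ell(\tau)}\,\mathbb E|G|^2\right)^{1/2}.$$

By density and duality, the integrand for $R(K)$ in (10) is at most $2A(\tau)/\ell(\tau)$. By Jensen's inequality it is also at most $A'(\tau)$. This proves (2). To obtain (3), use the bound $A'$ outside the window and the bound $2/\ell(\tau_-)$ inside it.

For the last assertion, expand $F$ in iterated Itô integrals with kernels $f_k$. Iterating (9) gives

$$R(K)=\sum_{k\ge1}\int_{\tau_1<\dots<\tau_k}|f_k|^2\prod_{i=1}^k\mathbf 1_K(\tau_i)\,d\tau_1\cdots d\tau_k.$$

Take $K_n=\bigcup_{0\le j<n^2}[j/n,(j+\rho)/n]$. The product of indicators converges weak-$*$ to $\rho^k$, so $R(K_n)\to\sum_k\rho^k\int|f_k|^2$. This limit is $\mathbb E[F\cdot F']$ for $\rho$-correlated driving noises. Meanwhile $|[0,\tau_-]\setminus K_n|\to(1-\rho)\tau_-$, so the assertion follows from (3). ∎

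### A.4 Solvable high-dimensional models

The construction is an instance of Le Cam's local asymptotic normality. Write $\psi(\tau)=\sum_{k=1}^nc_k^2\tau^k$ and put $c_0=0$. Define the Hermite polynomials by $e^{xy-\tau y^2/2}=\sum_k\mathrm{He}_k(x,\tau)y^k/k!$, and set

$$P(x,\tau)=\sum_{k=1}^n\frac{c_k}{\sqrt{k!}}\,\mathrm{He}_k(x,\tau).$$

We have $\partial_x\mathrm{He}_k=k\,\mathrm{He}_{k-1}$. The generating function also gives

$$\mathbb E[\mathrm{He}_k(W^i_\tau,\tau)\mid\mathcal F_{K\cap[0,\tau]}]=\mathrm{He}_k\Big(\int_{K\cap[0,\tau]}dW^i,\ \tau-\ell(\tau)\Big).$$

By orthogonality,

$$\mathbb EP(W^i_\tau,\tau)^2=\psi(\tau),\qquad\mathbb E\Big|\mathbb E[\partial_xP(W^i_\tau,\tau)\mid\mathcal F_{K\cap[0,\tau]}]\Big|^2=\psi'(\tau-\ell(\tau)). \tag{19}$$

**The data.** For $0<\sigma\le1$, let $\nu$ be uniform on $\{0,\sigma,\dots,n\sigma\}$. By Vandermonde inversion, there is a function $\chi$ on this set such that

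$$\int\chi(y)\,y^k\,d\nu=c_k\sqrt{k!}\quad(0\le k\le n),\qquad\|\chi\|_\infty\le C\sigma^{-n}.$$

Let $\xi$ be a standard normal variable conditioned on $|\xi|\le\log D$. Given $\xi$, draw the coordinates of $Y$ independently from $(1+\xi\chi/\sqrt D)\,\nu$. This is a probability measure for large $D$. Let $\mu$ be the law of $Y$, and take $f(Y)=\mathbb E[\xi\mid Y]$. This variable is centered and has variance at most one. We normalize it at the end.

Fix $L<\infty$ and consider $\tau\le L$. We first let $D\to\infty$ and then let $\sigma\to0$.

**The limit $D\to\infty$.** Let $\chi_\tau(x)=\int\chi\,d\nu_{\tau,x}$. For fixed $\sigma$, this function and each of its $x$-derivatives are bounded. In the representation $Z_\tau=\tau Y+B_\tau$, the posterior density of $\xi$ given $Z_\tau=z$ is proportional to

$$\mathbf 1_{\{|\xi|\le\log D\}}\,e^{-\xi^2/2}\prod_{i=1}^D\left(1+\frac{\xi\chi_\tau(z_i)}{\sqrt D}\right). \tag{20}$$

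Its mean is $M_\tau(z)$. Its variance $V_\tau(z)$ is at most one by the Brascamp–Lieb inequality, since (20) is a standard Gaussian density times a log-concave function.

The logarithmic derivative of (20) in $z_i$ is $\xi\,\partial_x\chi_\tau(z_i)/(\sqrt D+\xi\chi_\tau(z_i))$. Taking its posterior mean, and then its posterior covariance with $\xi$, gives uniformly in $z$

$$m_{\tau,i}(z)=m^\nu_\tau(z_i)+O\!\left(\frac{\log D}{\sqrt D}\right),\qquad\partial_iM_\tau(z)=\frac{\partial_x\chi_\tau(z_i)}{\sqrt D}\left(V_\tau(z)+O\!\left(\frac{\log^3D}{\sqrt D}\right)\right). \tag{21}$$

Here $m^\nu_\tau$ is the drift for the one-dimensional distribution $\nu$.

Let $\widetilde Z^i$ solve (1) for $\nu$, driven by $W^i$. These processes are independent. By (21) and Grönwall's inequality, $|Z^i_\tau-\widetilde Z^i_\tau|=O(\log D/\sqrt D)$, uniformly in $i$ and $\tau\le L$. Hence, in probability,

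$$Q:=\frac1D\sum_i\chi_\tau(Z_\tau^i)^2\longrightarrow\psi_\sigma(\tau):=\mathbb E\chi_\tau(\widetilde Z^1_\tau)^2 .$$

The statistic $S=D^{-1/2}\sum_i\chi_\tau(Z^i_\tau)$ is bounded in $L^2$. Indeed, given $\xi$, the variables $\chi_\tau(Z^i_\tau)$ are independent and bounded, with mean $\xi\psi_\sigma(\tau)/\sqrt D$.

On its support, the logarithm of (20) at $z=Z_\tau$ equals

$$S\xi-\tfrac12(1+Q)\xi^2+O(\log^3D/\sqrt D).$$

Therefore $V_\tau(Z_\tau)\to1/(1+\psi_\sigma(\tau))$ in probability. By (21) and bounded convergence,

$$\int_0^L\mathbb E\sum_{i=1}^D\left|\partial_iM_\tau(Z_\tau)-\frac{\partial_x\chi_\tau(\widetilde Z^i_\tau)}{\sqrt D\,(1+\psi_\sigma(\tau))}\right|^2d\tau\longrightarrow0. \tag{22}$$

**The limit $\sigma\to0$.** Taylor expansion in $y$ to order $n$ gives

$$\int\chi(y)e^{xy-\tau y^2/2}d\nu=P(x,\tau)+O(\sigma e^{C|x|}),\qquad\int e^{xy-\tau y^2/2}d\nu=1+O(\sigma e^{C|x|}).$$

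The same estimates hold after one $x$-derivative, and the constants depend only on $\psi$ and $L$. The second integral is at least $e^{-C(1+|x|)}$. Thus $\chi_\tau-P$ and its $x$-derivative are $O(\sigma e^{C|x|})$.

Moreover, $|\widetilde Z^i_\tau-W^i_\tau|\le n\sigma L$. It follows that $\psi_\sigma\to\psi$, and that $\partial_x\chi_\tau(\widetilde Z^i_\tau)\to\partial_xP(W^i_\tau,\tau)$ in $L^2$, both uniformly on $[0,L]$.

**Conclusion.** By a diagonal choice of $\sigma$ and $D$, (22) holds for every $L$ with the comparison term replaced by

$$\frac{\partial_xP(W^i_\tau,\tau)}{\sqrt D\,(1+\psi(\tau))}.$$

Conditional expectation is an $L^2$ contraction. Equations (10) and (19) therefore give (4) for the part of the integral over $[0,L]$, uniformly in $K$.

The remaining part of (10) is at most $1-A(L)$, which tends to $1/(1+\psi(L))$. The remaining part of the limiting integral is also at most $1/(1+\psi(L))$. Letting $L\to\infty$ proves (4). It also shows that $\operatorname{Var}f(Y)\to1$, so normalizing the feature does not change the limit. ∎

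### A.5 Finite datasets

**Proof of Corollary 2.** Put $b=16\log N/d^2$, and suppose first that $a\le b$. Let $\pi_j=\mathbb P(Y=y_j\mid Z_b)$. Using additional independent randomness, draw $\widehat Y$ and $\widehat Y'$ from the posteriors at $Z_b$ and $Z_b'$. Since $\sqrt{\pi_i\pi_j}\le\frac12$ for $i\ne j$,

$$\mathbb P(\widehat Y\ne Y)=\sum_{i\ne j}\mathbb E[\pi_i\pi_j]\le\frac12\sum_{i\ne j}\mathbb E\sqrt{\pi_i\pi_j}=\frac1{2N}\sum_{i\ne j}e^{-b|y_i-y_j|^2/8}\le\frac1{2N}.$$

The same bound holds for the second run.

Gaussian hypercontractivity gives $J(q,\rho)\le q^{2/(1+\rho)}$. Applying Theorem 1(b) to each $\pi_j$, with $\rho=1-a/b$, we get

$$\mathbb P(\widehat Y=\widehat Y')\le NJ(1/N,\rho)\le N^{-(1-\rho)/(1+\rho)}\le N^{-a/(2b)}=e^{-ad^2/32}.$$

A union bound proves (6) for $a\le b$. If $a>b$, then $\widehat Y$ and $\widehat Y'$ are independent and agree with probability $1/N$. The union bound then gives $2/N$. ∎

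**The dataset $\{\pm\mathbf e_i\}$.** Here $m_{\tau,i}(z)=\sinh z_i/\sum_k\cosh z_k$. Recall that $a=\frac14\log D$. We verify the four statements of Section 5 in order.

1. By (7), a fixed point satisfies $m_\tau(z)=\omega_\tau z$. For $\tau\le a$ we have $\omega_\tau\ge1/(2a)>D^{-1/2}$. Since $|m_\tau|\le1$, a fixed point has $|z|\le2a$. There $|m_\tau(z)|\le|z|\cosh(2a)/D\le|z|D^{-1/2}$, which forces $z=0$. Stability follows from $\nabla m_\tau(0)=I/D\prec\omega_\tau I$.

2. Let $\widetilde Y$ be an independent copy of $Y$. The chi-squared divergence of $p_a$ from $\mathcal N(0,aI)$ is $\mathbb Ee^{aY\cdot\widetilde Y}-1=(\cosh a-1)/D\le D^{-3/4}$. Its square root bounds the total variation distance.

3. The agreement probability is the expected posterior weight of $Y$ at time $a$. That weight is at most $e^{Z_a\cdot Y}/(2D)$, whose mean is $e^{3a/2}/(2D)\le D^{-5/8}$.

4. Apply (6) with $N=2D$ and $d^2=2$.

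Finally, with independent standard normal variables $\zeta_k$, the posterior weight of $Y$ at time $\tau$ has the law of

$$\frac{e^{\tau+\sqrt\tau\zeta_1}}{2\cosh(\tau+\sqrt\tau\zeta_1)+\sum_{k=2}^D2\cosh(\sqrt\tau\zeta_k)}.$$

Take $\tau=2x\log D$ with $x>0$ fixed. The numerator is $D^{2x+o(1)}$ in probability. For $x>1$, the sum has mean at most $2D^{1+x}$, so the weight tends to one. For $x<1$, the largest term of the sum is $D^{2\sqrt x+o(1)}$, so the weight tends to zero.

For the centered and normalized one-hot encoding of $Y$, $A(\tau)$ differs from the expected weight by $O(1/D)$. This feature therefore has a sharp transition at $2\log D$. ∎
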